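# Sharp Range of the Unitary Class for Vicious Random Walkers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An even number $N$ of Brownian particles start at the origin and are conditioned not to collide up to time $T$. The $k$ highest particles are compared, in total variation, with the $k$ highest of $N$ nonintersecting bridges of duration $2T$, which form a GUE process. Put $\varrho=(k/N)^{1/3}T/(T-t)$. For every $1\le k\le N$ and $T/2\le t\le(1-C_0N^{-1/3})T$, with $C_0$ an absolute constant, we show that the distance has exact order $\min(1,\varrho)$ for the positions at time $t$, and $\min(1,\sqrt\varrho)$ for the complete trajectories up to time $t$. Matching bounds are also obtained for the intermediate observation windows. In this sense the discontinuity of the GUE–GOE transition found by Nagao, Katori and Tanemura extends to the histories of the highest $o(N)$ walkers, and no further.

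PACS numbers: 05.40.-a, 02.50.Ey

---

Fisher's vicious walkers [1] are random walkers on a line which are forbidden to meet. Their diffusion limit realizes two symmetry classes of random matrices within one process. Katori and Tanemura [2] showed that, if collisions are forbidden up to time $T$, the positions pass from the Gaussian Unitary Ensemble (GUE) at small times to the Gaussian Orthogonal Ensemble (GOE) at time $T$. In between they follow the ensembles of Pandey and Mehta [3].

Nagao, Katori and Tanemura [4] expressed all multitime correlations of this process as quaternion determinants. Using the asymptotics of Ref. [5], they found that the correlations at the edge stay in the GUE class until $T-t$ is of order $N^{-1/3}T$. The transition therefore becomes discontinuous as $N\to\infty$. The edge limit now belongs to the family of half-space Airy line ensembles [6], for which Huang and Yang [7] obtained concentration bounds. Eisley and Zhang [8] proved universality of the crossover for Wigner matrices. It is also familiar in physics that wider spectral ranges need stronger symmetry breaking to complete the crossover [9]. Campbell [10] established a continuous transition for counting fluctuations in the bulk.

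How much of the system can be observed before the GUE description fails? The limit in Ref. [4] concerns a fixed number of walkers at finitely many times. Relaxation theorems for Dyson's Brownian motion [11,12] couple all the particles to GUE particles with a small error in position. Such a coupling does not bound the total variation distance, since a small displacement may be detected from many particles or from a long trajectory.

In this Letter we determine that distance up to absolute constants, jointly in the number of observed walkers and the observation window. The upper bound extends the GUE description to a growing number of complete trajectories. The lower bound shows that its range and its rate cannot be improved. To our knowledge neither estimate was previously available.

Let $N$ be even, and let $X_1(t)>\dots>X_N(t)$ be the walkers of Ref. [4]. The reference system consists of $N$ nonintersecting Brownian bridges from the origin to the origin with duration $2T$. For both systems we use the variables
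$$
\tau=N^{1/3}\operatorname{artanh}(1-t/T),\qquad x_i(\tau)=\frac{N^{1/6}X_i(t)}{\sqrt{t(2T-t)/T}},\qquad \kappa=N^{-1/3}.\tag{1}
$$
Thus $\tau=0$ is the end time $T$, and $\tau=\infty$ is the start. Near $t=T$ this is the edge time of Ref. [4].

The bridges are the eigenvalues of a Hermitian Brownian bridge, which (1) turns into a stationary Ornstein–Uhlenbeck matrix process. Given $X(T)$, the two systems have the same law on $[0,T]$. Hence both solve Dyson's equation
$$
dx_i=dB_i+\Big(\sum_{j\ne i}\frac1{x_i-x_j}-\kappa x_i\Big)d\tau.\tag{2}
$$
The density of $x(0)$ is proportional to $\prod_{i<j}(x_i-x_j)^\beta e^{-\beta\kappa|x|^2/2}$, with $\beta=1$ for the walkers [2] and $\beta=2$ for the bridges.

Let $\mathrm{TV}_k[a,b]$ be the total variation distance between the two laws of $(x_i(\tau):i\le k,\ a\le\tau\le b)$. We allow $b=a$ and $b=\infty$.

**Theorem.** *There are absolute constants $c,C,C_0>0$ with the following property. Let $N$ be even, $1\le k\le N$, $0<a<\infty$ and $a\le b\le\infty$. Put*
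$$
\varepsilon=\Big[\frac{k^{2/3}}{a^2}+k^{1/3}\Big(\frac1a-\frac1b\Big)\Big]^{1/2}.
$$
*Then $\mathrm{TV}_k[a,b]\le C\varepsilon$. If $C_0\le a\le N^{1/3}$, then also $\mathrm{TV}_k[a,b]\ge c\min(1,\varepsilon)$.*

For $T/2\le t\le(1-C_0N^{-1/3})T$, the corresponding time $a$ lies in $[C_0,N^{1/3}]$, and $k^{1/3}/a\asymp\varrho$. The cases $b=a$ and $b=\infty$ give the two rates in the abstract. For one walker they are $1/a$ and $1/\sqrt a$, so its past carries much more information than its present position.

We first collect estimates at a fixed time. We then interpolate between the two systems and show that the displacement is $O(1/\tau)$, with no logarithmic loss. The main step reproduces the displacement of the highest $k$ paths by a small change of the driving noise. An explicit statistic then gives the lower bound.

Below, $|\cdot|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, and $\|\cdot\|_p$ with $p<\infty$ is the $L^p$ norm of a random variable. Constants depend only on their subscripts. The vector $\mathbf 1_l$ is the indicator of $\{1,\dots,l\}$, and "decreasing" is meant in the weak sense.

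Let us begin with the Hermite functions $\varphi_n$, orthonormal in $L^2(\mathbb R)$. With $p_n(x)=(2n-x^2)_++n^{1/3}$, their uniform Airy asymptotics [13] give, for $n\ge1$,
$$
p_n^{1/4}|\varphi_n|+p_n^{-1/4}|\varphi_n'|\le C\exp\big(-cn^{1/6}(|x|-\sqrt{2n})_+\big).
$$
In our units the edge is at $\Lambda=\sqrt2N^{2/3}$. Put
$$
\psi_n(x)=N^{1/12}\varphi_n(N^{-1/6}x),\qquad W(x)=1+(\Lambda-|x|)_+,\qquad U(x)=e^{-c(|x|-\Lambda)_+}.
$$
The preceding bound and the identity $\sqrt{2n}\,\varphi_{n-1}=\varphi_n'+x\varphi_n$ yield
$$
W^{1/4}|\psi_n|+W^{-1/4}|\psi_n'|\le CU\qquad(n=N-1,N),\tag{3}
$$
and, for $n\ge N/2$,
$$
|\psi_n|\le C\ \text{ on }\mathbb R,\qquad |\psi_n-\psi_{n-1}|\le C\kappa\big(W+\kappa(n-N)_+\big)^{1/4}\ \text{ on }[0,\infty).\tag{4}
$$
The GUE kernel is
$$
\mathcal K(x,y)=\kappa\sum_{n<N}\psi_n(x)\psi_n(y)=\frac{\psi_N(x)\psi_N'(y)-\psi_N'(x)\psi_N(y)}{2(x-y)}-\frac\kappa2\psi_N(x)\psi_N(y).\tag{5}
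$$
It satisfies $\mathcal K(x,x)\le CW(x)^{1/2}$ and $\frac{d}{dx}\mathcal K(x,x)=-\sqrt2\,\psi_N\psi_{N-1}$.

At a time $\tau>0$, the correlation functions of the walkers are quaternion determinants [3,4] with kernel $\begin{pmatrix}\mathcal S(x,y)&\mathcal I(x,y)\\ \mathcal D(x,y)&\mathcal S(y,x)\end{pmatrix}$. Put $\xi=e^{-2\kappa\tau}$, $\lambda_j=\prod_{l=0}^{j-1}\sqrt{(N+2l)/(N+2l+1)}$ and $(f\wedge g)(x,y)=f(x)g(y)-g(x)f(y)$. In Hermite functions the entries read
$$
\begin{aligned}
\mathcal S(x,y)&=\mathcal K(x,y)+\kappa\sum_{j\ge1}\lambda_j\xi^j\,\psi_{N-1+2j}(x)\psi_{N-1}(y),\\
\mathcal D&=\sum_{n=1}^{N-1}\sqrt{\frac n{2N}}\;\xi^{N-n}\,\psi_{n-1}\wedge\psi_n,\\
\mathcal I&=\kappa^2\sum_{0\le i\le j}\sqrt{\frac{2N}{N+2i}}\;\frac{\lambda_{j+1}}{\lambda_i}\,\xi^{i+j+1}\,\psi_{N+2i}\wedge\psi_{N+2j+1}.
\end{aligned}\tag{6}
$$

Let $n(E)$ be the number of particles above $E$. Let $\bar n(E)$ be the corresponding mass for the semicircle law of total mass $N$ on $[-\Lambda,\Lambda]$, and define $\gamma_j$ by $\bar n(\gamma_j)=j-\frac12$. With $\hat\jmath=\min(j,N+1-j)$,
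$$
\gamma_j-\gamma_{j+1}\asymp\hat\jmath^{-1/3},\qquad \Lambda-\gamma_j\asymp j^{2/3}.\tag{7}
$$
We use four known facts.

- For GUE, $\sup_E|\mathbb En(E)-\bar n(E)|\le C$ [14].
- For GUE, a linear statistic $X=\sum f(x_i)$ satisfies $\|X-\mathbb EX\|_p\le C_p(\sqrt{\operatorname{Var}X}+\sup|f|)$. This is the integrated form of Theorem 3.1 of Ref. [15].
- The even-numbered points in the union of independent GOE spectra of sizes $N$ and $N+1$, with weight $e^{-\kappa x^2/2}$, form a GUE spectrum of size $N$ with weight $e^{-\kappa x^2}$ [16].
- In both ensembles, every moment of $(\max_i|x_i|-\Lambda)_+$ is bounded uniformly in $N$ [17].

Let $y$ and $z$ be independent initial configurations with $\beta=2$ and $\beta=1$, respectively. Put $v=z-y$, $V_l=\sum_{i\le l}v_i$ and $\bar l=\min(l,N-l)$.

**Lemma 1.** *For $x=y$ or $z$, we have $\|x_j-\gamma_j\|_p\le C_p\hat\jmath^{-1/4}$. Moreover, for each $\tau\ge1$ there is a random $Z\ge\|v\|_\infty$ with $\|Z\|_p\le C_p$ such that*
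$$
|V_{l'}-V_l|\le Z\Big(\frac{l'-l}\tau+\tau^2+\bar l^{\,2/3}+\bar{l'}^{\,2/3}\Big),\qquad0\le l\le l'\le N.\tag{8}
$$

*Proof.* Let $I\subset[-\Lambda,\Lambda]$ be an interval of length $\ell$, and put $W_I=\max_IW$. We first claim that in both ensembles
$$
\Big\|\int_I(n-\bar n)\Big\|_p\le C_p\,\ell\log(2+W_I/\ell).\tag{9}
$$
By symmetry, assume that the midpoint of $I$ is nonnegative. Let $f$ rise linearly from 0 to 1 across $I$ and be constant on either side, so that $\sum f(x_i)=\ell^{-1}\int_In$. The GUE variance is $\frac12\iint(f(s)-f(s'))^2\mathcal K(s,s')^2\,ds\,ds'$. By (3), (5) and $\kappa\int\psi_N^2=1$, it is at most
$$
C+C\iint\frac{(f(s)-f(s'))^2}{(s-s')^2}\sqrt{\frac{W(s')}{W(s)}}\,U(s)U(s')\,ds'\,ds.
$$
Put $r=\ell+\operatorname{dist}(s,I)$. The difference quotient of $f$ is at most $1/\max(r,|s-s'|)$, and $W(s')\le W(s)+|s-s'|$. The inner integral is therefore at most $C(r^{-1}+(rW(s))^{-1/2})U(s)$. Its integral over $s\ge\inf I-W_I$ is at most $C\log(2+W_I/\ell)$.

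For the remaining $s$, only $s'\ge\inf I$ contributes. The inner integral is then at most $CW_I^{3/2}r^{-2}W(s)^{-1/2}U(s)$, with $r\ge W_I$. This has a bounded integral, as one sees by treating $W(s)\ge W_I$ and $W(s)<W_I$ separately. The first two facts now give (9) for GUE.

By the third fact, the sum of two independent GOE counts differs from twice a GUE count by at most one. Jensen's inequality transfers the centered moment bounds to each summand. The means of the two GOE counts differ by at most one, by interlacing. This proves (9) for GOE.

Next let $j\le N/2$ and $\ell\ge j^{-1/4}$. Suppose that an interval $I\subset[-\Lambda,\Lambda]$ of length $\ell$, with an endpoint at $\gamma_j$, lies between $\gamma_j$ and $x_j$. Concavity of the semicircle density gives $|\int_I(n-\bar n)|\ge c\ell^2j^{1/3}$. By (9), this event has probability at most $C_p(\ell j^{1/4})^{-p}$ for every $p$. In particular $\mathbb P(|x_j|>\Lambda)\le C_pj^{-p}$. The fourth fact and Hölder's inequality control the displacement outside $[-\Lambda,\Lambda]$. The first assertion follows, using symmetry for $j>N/2$.

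For the partial sums, observe that
$$
\Big|\sum_{i\le l}x_i-l\gamma_l-\int_{\gamma_l}^\infty n\Big|\le\sum_i\big(|x_i-\gamma_i|-|\gamma_i-\gamma_l|\big)_+ .
$$
A term with $i\ne l$ is at most $|x_i-\gamma_i|^4|\gamma_i-\gamma_l|^{-3}$. By (7), its $L^p$ norm is at most
$$
C_p\,\hat\imath^{-1}(\hat\imath+|i-l|)\,|i-l|^{-3}\le C_p|i-l|^{-2}.
$$
Thus the sum is bounded in $L^p$. Applying (9) to $[\gamma_{l'},\gamma_l]$, we obtain
$$
\|V_{l'}-V_l\|_p\le C_p(l'-l)^{1/2}m^{1/6},\qquad m\le l<l'\le\min(2m,N/2).
$$
Kolmogorov's criterion gives $|V_{l'}-V_l|\le Z_m((l'-l)m)^{1/3}$ throughout this block, with $\|Z_m\|_p\le C_p$. We take $m=1,2,4,\dots$, and let $Z_m$ also serve for the mirror block under $l\mapsto N-l$.

Put $\theta_m=\min(m/\tau^3,\tau^3/m)^{1/9}$. For $0\le u\le m$,
$$
(um)^{1/3}\le\theta_m\tau^2\quad(m\le\tau^3),\qquad (um)^{1/3}\le\theta_m(u/\tau+m^{2/3})\quad(m\ge\tau^3).
$$
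Now take arbitrary $l\le l'$. A block of scale $m$ which meets $[l,l']$ has $m\le\bar l+l'-l$. If $m\ge\tau^3$, this implies $m^{2/3}\le2\bar l^{\,2/3}+2(l'-l)/\tau$. Summing over the blocks and the two end steps gives (8), with $Z=2\|v\|_\infty+C\sum_m\theta_mZ_m$. Here $\sum_m\theta_m\le C$, and $\mathbb E\|v\|_\infty^p\le C_p\sum_j\hat\jmath^{-p/4}\le C_p$ for $p>4$. ∎

We now couple the two systems, following the interpolation method of Refs. [18,19]. For $0\le\alpha\le1$, let $x^\alpha$ solve (2) from $y+\alpha v$, with one Brownian motion $B$ independent of $(y,z)$. Then $x^0$ describes the bridges and $x^1$ the walkers. The filtration $\mathcal F_\tau$ is generated by $y,z$ and $B$. Define
$$
(A(x)q)_i=\sum_{j\ne i}c_{ij}(q_i-q_j),\qquad c_{ij}=(x_i-x_j)^{-2}.
$$

Along any continuous noncolliding path, the propagator $J$ of $q'=-Aq$ is doubly stochastic. It also preserves decreasing vectors. Indeed, if $q$ is decreasing and $q_i=q_{i+1}$, then
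$$
(q_i-q_{i+1})'=\sum_{j\ne i,i+1}(c_{ij}-c_{i+1,j})(q_j-q_i)\ge0 .
$$
The same holds for $J^{\mathsf T}$, which is the propagator along the reversed path.

The difference of two solutions $x,\tilde x$ of (2), multiplied by $e^{\kappa\tau}$, obeys such an equation with $c_{ij}=1/((x_i-x_j)(\tilde x_i-\tilde x_j))$. The same argument shows that a comparison between all their initial gaps persists; see Ref. [20] for this monotonicity. Thus the gaps of $x^\alpha$ dominate those of the solution started from $y/2$ if $\alpha\le\frac12$, and from $z/2$ if $\alpha\ge\frac12$. Almost surely no $x^\alpha$ has a collision, and $x^\alpha$ is smooth in $\alpha$. Its derivative satisfies
$$
v^\alpha=\partial_\alpha x^\alpha=e^{-\kappa\tau}Jv,\qquad (v^\alpha)'=-(A(x^\alpha)+\kappa)v^\alpha.\tag{10}
$$
Put
$$
M(\tau)=\sup_\alpha\|v^\alpha(\tau)\|_\infty,\qquad R(\tau)=1+\|x^0(\tau)-\gamma\|_\infty+\|v\|_\infty .
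$$
Then $M$ is adapted and nonincreasing, and $\|x^\alpha(\tau)-\gamma\|_\infty\le R(\tau)$. Lemma 1 and stationarity give $\|R(\tau)\|_p\le C_p$.

**Lemma 2.** *For $\tau\ge1$, we have $\|M(\tau)\|_p\le C_p/\tau$. If $J$ is the propagator along $x^0$ over a time interval of length $u$, then*
$$
e^{-\kappa u}\big\|\,|J^{\mathsf T}\mathbf 1_k|\,\big\|_p\le C_p\sqrt k\,(1+u/k^{1/3})^{-3/2}.\tag{11}
$$

*Proof.* We start with a deterministic estimate in the spirit of Nash's argument. Let $1\le\tau\le N^{1/3}$. Let $q'=-A(x)q$ on $[0,\tau]$, where $\|x(r)-\gamma\|_\infty\le R(r)$ and $R\ge1$. For each $i$ and $1\le\sigma\le\tau$, choose an index interval $I_{i,\sigma}\ni i$ with $\lceil\sigma(\hat\imath^{2/3}+\sigma^2)/2\rceil\le N$ elements. Suppose that $\|q(0)\|_\infty\le H$, and that the average of $q$ over each $I_{i,\sigma}$ always has modulus at most $H\sigma^{-3}$. We claim that
$$
\|q(\tau)\|_\infty\le\frac{CH}{\tau^3}\Big(\frac1\tau\int_0^\tau R^2\Big)^3.\tag{12}
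$$

By (7), the particles with indices in $I_{i,\sigma}$ span a length at most $CR\sigma(\hat\imath^{1/3}+\sigma)$. Hence $c_{ij}|I_{i,\sigma}|\ge c/(\sigma R^2)$ for $j\ne i$ in this interval. Evaluate the equation at an index where $|q_i|$ is maximal, and retain only these $j$. For almost every time,
$$
\frac d{dr}\|q\|_\infty\le-\frac c{\sigma R^2}\big(\|q\|_\infty-H\sigma^{-3}\big).
$$
Choose $\sigma(r)=(2H/\|q(r)\|_\infty)^{1/3}\ge1$. As long as $\sigma\le\tau$, we get $\sigma'\ge c/R^2$. Thus $\sigma(\tau)\ge c\int_0^\tau R^{-2}$, and Jensen's inequality gives (12).

To apply this to $q=Jv$, we show that its partial sums also satisfy (8), with the same $Z$. The vectors $J^{\mathsf T}\mathbf 1_l\le J^{\mathsf T}\mathbf 1_{l'}$ are decreasing, have entries in $[0,1]$, and have sums $l$ and $l'$. Count their entries above a common uniform level in $[0,1]$. This gives random integers $\iota\le\iota'$ with means $l,l'$, and $\sum_{l<i\le l'}q_i$ is the mean of $V_{\iota'}-V_\iota$ over that level. The right side of (8) is concave in $(l,l')$, so Jensen's inequality proves the assertion.

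The average of $q$ over $I_{i,\sigma}$ is therefore bounded in modulus by
$$
CZ(\tau^{-1}+\tau^2\sigma^{-3}+\sigma^{-1})\le CZ\tau^2\sigma^{-3}.
$$
Now (12), with $H=CZ\tau^2$, bounds $M(\tau)$ as required.

For (11), take $q=J^{\mathsf T}\mathbf 1_k$ and reverse time. Its entries lie in $[0,1]$ and sum to $k$. Thus (12) applies with $H=2k$, and $|q|^2\le k\min(1,\|q\|_\infty)$. In both applications, times beyond $N^{1/3}$ are covered by the exponential factor and the maximum principle. ∎

We also need to exclude crowding just below the observed walkers. Put $m=\max(k,11)$ and $K=100m$, and suppose for the moment that $3K\le N$. For $x=x^\alpha(\tau)$, define
$$
g=x_{2K}-x_{2K+m},\qquad\omega_i=\min\big(1,(x_i-x_{2K+m})_+/g\big),\qquad\Gamma=\langle\omega,A\omega\rangle.
$$
The vector $\omega$ is decreasing, and $|\omega-\mathbf 1_{2K}|\le\sqrt K/10$.

**Lemma 3.** *For $\tau\ge1$ and $0\le\alpha\le1$, we have $\|\Gamma\|_4\le CK^{2/3}$.*

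*Proof.* We first show that $\|1/g\|_9\le C$. By gap monotonicity, it suffices to treat the solutions started from $y/2$ and $z/2$. Their matrix realization is $\frac12e^{-\kappa\tau}H_0+(1-e^{-2\kappa\tau})^{1/2}H_1$, where $H_0$ is GUE or GOE and $H_1$ is an independent GUE matrix. Up to a factor in $[\frac12,1]$, its spectrum has the law of $x^0(\tau')$ or $x^1(\tau')$ for some $\tau'\ge\tau$. We may therefore assume $\alpha\in\{0,1\}$.

For $L\ge1$, the kernels (5) and (6) are bounded by $CL^C$ on $[\Lambda-L,\Lambda+L]^2$. When $L\le\Lambda$, this follows from $\mathcal K(x,x)\le CW^{1/2}$, (4) and $\kappa\sum_{j\ge0}\xi^j\le C$. In $\mathcal D$ we write $\psi_{n-1}\wedge\psi_n=(\psi_{n-1}-\psi_n)\wedge\psi_n$; the terms with $n<N/2$ carry a factor at most $e^{-N^{2/3}}$. When $L>\Lambda$, a bound by a power of $N$ suffices. Consequently the twelve-point correlation function is at most $CL^C$ in this window.

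Suppose that $g<u\le1$ and $R\le L$. Since $\gamma_{2K}-\gamma_{2K+m}\ge cK^{2/3}$, we have $K^{2/3}\le CL$. Twelve particles then lie within distance $u$ of each other in $[\Lambda-CL,\Lambda+CL]$. Hence
$$
\mathbb P(g<u)\le CL^Cu^{11}+C_pL^{-p}.
$$
Taking $L=u^{-1/C}$ and $p$ large gives $\mathbb P(g<u)\le Cu^{10}$, as required.

A pair $i<j$ contributes to $\Gamma=\sum_{i<j}c_{ij}(\omega_i-\omega_j)^2$ only if $i<2K+m$ and $j>2K$. With $j^*=\max(j,2K+m)$,
$$
\frac{\omega_i-\omega_j}{x_i-x_j}\le\frac1{x_{2K}-x_{j^*}}\le\frac{1+2R/g}{\gamma_{2K}-\gamma_{j^*}}\le Cj^{-2/3}(1+R/g).
$$
Thus $\Gamma\le CK^{2/3}(1+R/g)^2$, and Hölder's inequality finishes the proof. ∎

We come to the main step. Fix $\alpha$, write $A=A(x^\alpha(\tau))$, and put
$$
\mathsf Dw=w'+(A+\kappa)w.
$$
This is the drift which must be added to the noise to displace the paths by $w$ to first order. We need $w$ to agree with $v^\alpha$ only on the observed particles. A fixed cutoff in the index would create terms of size $(x_i-x_{i+1})^{-2}$, which are not square integrable. We therefore let the cutoff move with the particles.

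**Lemma 4.** *Let $1\le k\le N$ and $1\le r_0<r_1<\infty$. Let $\eta$ be a deterministic Lipschitz function with values in $[0,1]$ which vanishes outside $(r_0,r_1)$. There is an adapted absolutely continuous process $w$, vanishing outside $(r_0,r_1)$, such that $w_i=\eta v_i^\alpha$ for $i\le k$ and*
$$
\mathbb E\int|\mathsf Dw|^2\le\frac C{r_0^2}\Big(k\int\eta'^2+k^{2/3}+k^{1/3}(r_1-r_0)\Big).\tag{13}
$$

*Proof.* If $3K>N$, take $w=\eta v^\alpha$. Then $\mathsf Dw=\eta'v^\alpha$ and $N\le Ck$, so Lemma 2 suffices. Assume from now on that $3K\le N$.

The drift in (2) is $\nabla\log\Omega$, where $\Omega=\prod_{i<j}(x_i-x_j)e^{-\kappa|x|^2/2}$. Since $\Omega$ is an oscillator eigenfunction,
$$
\Delta\log\Omega+|\nabla\log\Omega|^2=\kappa^2|x|^2+\text{const},\qquad\nabla^2\log\Omega=-(A+\kappa).
$$
Differentiating the first identity twice shows that the generator $\mathcal G$ of (2), applied entrywise, satisfies
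$$
\mathcal GA=A^2+2\kappa A.\tag{14}
$$
For adapted absolutely continuous vectors $f,\tilde f$, Itô's formula therefore gives
$$
d\langle f,(A+\kappa)\tilde f\rangle=\big(\langle\mathsf Df,\mathsf D\tilde f\rangle-\langle f',\tilde f'\rangle-\kappa^2\langle f,\tilde f\rangle\big)d\tau+d(\text{local martingale}).\tag{15}
$$

On $[r_0,r_1]$, define $\zeta$ pathwise by
$$
\zeta'=-A\zeta+\mu(\mathbf 1_{2K}-\zeta),\qquad\mu=\frac{2|A\zeta|}{5\sqrt K}+\frac\Gamma K,\qquad\zeta(r_0)=\omega(r_0).
$$
The right side is locally Lipschitz in $\zeta$ and preserves decreasing vectors in $[0,1]^N$. Hence the solution exists on the whole interval and is adapted. Since $A\ge0$,
$$
\langle\mathbf 1_{2K}-\zeta,A\zeta\rangle=\langle\mathbf 1_{2K}-\omega,A\zeta\rangle+\langle\omega-\zeta,A\zeta\rangle\le\frac{\sqrt K}{10}|A\zeta|+\frac\Gamma4=\frac{K\mu}4 .
$$
It follows that
$$
\frac d{d\tau}|\mathbf 1_{2K}-\zeta|^2\le2\mu\Big(\frac K4-|\mathbf 1_{2K}-\zeta|^2\Big).
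$$
Thus $|\mathbf 1_{2K}-\zeta|^2\le K/4$ at all times. Because $\zeta$ is decreasing, we obtain
$$
\zeta_K\ge\tfrac12,\qquad|\zeta|\le2\sqrt K,\qquad|\zeta'+A\zeta|\le\frac{|A\zeta|}5+\frac\Gamma{2\sqrt K}.\tag{16}
$$

By (14) and (16), the drift of $\langle\zeta,A\zeta\rangle$ is
$$
-|A\zeta|^2+2\langle\zeta'+A\zeta+\kappa\zeta,A\zeta\rangle\le-\tfrac12|A\zeta|^2+C(\Gamma^2/K+K^{1/3}),
$$
where we used $\kappa^2K\le K^{1/3}$. Let $s_n$ be the first time from $r_0$ on at which a gap is at most $1/n$ or $|x^\alpha|\ge n$, capped at $r_1$. Write $\mathbb E_0=\mathbb E[\,\cdot\mid\mathcal F_{r_0}]$ and
$$
\Xi=\Gamma(r_0)+\int_{r_0}^{r_1}(\Gamma^2/K+K^{1/3})\,d\tau .
$$
The drift estimate and the last inequality in (16) give
$$
\mathbb E_0\Big[\langle\zeta,A\zeta\rangle(s_n)+\int_{r_0}^{s_n}|\zeta'|^2\Big]\le C\,\mathbb E_0\Xi.\tag{17}
$$

Now put $\chi_i=\eta\min(2\zeta_i,1)$ and $w=\chi v^\alpha$, with products taken componentwise. By (16), $w_i=\eta v^\alpha_i$ for $i\le k$. Consider
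$$
G=\langle w,(A+\kappa)w\rangle-\langle\chi^2v^\alpha,(A+\kappa)v^\alpha\rangle=\sum_{i<j}c_{ij}(\chi_i-\chi_j)^2v_i^\alpha v_j^\alpha .
$$
It satisfies $G(r_0)=0$ and $|G|\le4M(r_0)^2\langle\zeta,A\zeta\rangle$. Apply (15) to both terms, and use $\mathsf Dv^\alpha=0$. As in Caccioppoli's inequality, the derivatives of $v^\alpha$ cancel:
$$
|(\chi v^\alpha)'|^2-\langle(\chi^2v^\alpha)',(v^\alpha)'\rangle=|\chi'v^\alpha|^2 .
$$
The drift of $G$ is therefore exactly $|\mathsf Dw|^2-|\chi'v^\alpha|^2$. Since $|\chi'|^2\le C(K\eta'^2+|\zeta'|^2)$, we find from (17) that
$$
\mathbb E_0\int_{r_0}^{s_n}|\mathsf Dw|^2=\mathbb E_0\Big[G(s_n)+\int_{r_0}^{s_n}|\chi'v^\alpha|^2\Big]\le CM(r_0)^2\Big(K\int\eta'^2+\mathbb E_0\Xi\Big).
$$
Let $n\to\infty$ and take expectations. Lemmas 2 and 3, Hölder's inequality and $K\asymp k$ give (13). ∎

Let us deduce the upper bound of the Theorem. We use Bismut's integration by parts with an adapted control, an idea for which we refer to Thalmaier [21]. Let $F$ be a bounded smooth function, with bounded gradient, of finitely many values $x_i(\tau_j)$, where $i\le k$ and $\tau_j\in[a,b]$. For $w$ as in Lemma 4, its directional derivative satisfies
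$$
\mathbb E\,\partial_wF(x^\alpha)=\mathbb E\Big[F(x^\alpha)\int\langle\mathsf Dw,dB\rangle\Big].\tag{18}
$$
To verify this, put $u=\mathsf Dw$ and first suppose that $\int|u|^2$ is bounded. Replace $B$ by $B+s\int u$ in (2). The solution moves by at most $|s|\int|u|$, since $\log\Omega$ is concave, and its derivative at $s=0$ is $w$. Differentiating Girsanov's formula at $s=0$ gives (18). In general, cut $u$ off when $\int|u|^2$ reaches $n$, obtaining $u_n$. The resulting displacement differs from $w$ by at most $\int|u-u_n|$, so (18) passes to the limit.

Write $h=k^{1/3}$. If $a<2h$, then $\varepsilon>\frac12$ and the upper bound is trivial. Assume $a\ge2h$.

If $b\le2a$, take $\eta=1$ on $[a,b]$, with linear ramps of length $h$ on both sides. The right side of (13) is then at most $C\varepsilon^2$.

If $b>2a$, take the tent functions $\eta_n$ with nodes $2^{n-1}a,2^na,2^{n+1}a$, for $n\ge0$. They sum to one on $[a,\infty)$. For $\eta_n$, the right side of (13) is at most $Ch/(2^na)$. The square roots of these bounds sum to at most $C\sqrt{h/a}\le C\varepsilon$.

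In either case, the sum of the displacements equals $v^\alpha$ on all coordinates seen by $F$. Equation (18) and the Cauchy–Schwarz inequality give $|\partial_\alpha\mathbb EF(x^\alpha)|\le C\varepsilon\|F(x^\alpha)\|_2$. Therefore
$$
|\mathbb EF(x^1)-\mathbb EF(x^0)|\le C\varepsilon\Big(\int_0^1\mathbb EF(x^\alpha)^2\,d\alpha\Big)^{1/2}.\tag{19}
$$
By density, (19) holds for every function of the observed paths which is square integrable under the laws of $x^0$, of $x^1$ and of the mixture over $\alpha$. Taking indicators proves the upper bound.

We turn to the lower bound. First assume
$$
h\le c_0a,\qquad a\le N^{1/3},\qquad b\le2a,\tag{20}
$$
where $c_0\le\frac12$ will be a small absolute constant. Let $\nu\le\frac12$ be another small constant. Choose $E\ge0$ so that $\int_E^\infty\mathcal K(x,x)\,dx=\nu k$. The first of the four facts gives $W(E)\le Ch^2$. Our test statistic is
$$
Y(x)=\frac1{b-a}\int_a^b\sum_{i\le k}(x_i(\tau)-E)_+\,d\tau-\text{const},
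$$
centered so that $\mathbb EY(x^0)=0$. When $b=a$, the average means the value at $a$.

We first compute its mean for the walkers. Fix $\tau\in[a,b]$, and for the moment sum over all $N$ particles. By (6), the difference between the two means is
$$
\kappa\sum_{j\ge1}\lambda_j\xi^j\int(x-E)_+\psi_{N-1}\psi_{N-1+2j}\,dx.\tag{21}
$$
If $\psi_{N-1+2j}$ is replaced by $\psi_N$, integration by parts shows that the integral equals $\nu k/\sqrt2$. Moreover, $\kappa\sum_{j\ge1}\lambda_j\xi^j\ge c/\tau$, because $\kappa\tau\le2$ and $\lambda_j\ge c$ for $j\le N$. By (3) and (4), the replacement causes an error of at most
$$
CW(E)^{7/4}\,\kappa\sum_{j\ge1}\xi^j\,j\kappa\,(W(E)+j\kappa)^{1/4}\le CW(E)^2/\tau^2 .
$$
Thus (21) is at least $(k/\tau)(c\nu-Ch/\tau)$.

The particles with $i>k$ change the difference by at most $\mathbb E[M\,(n(E-M)-k)_+]$, where $M=M(\tau)$ and $n$ counts the particles of $x^0(\tau)$. We split according to the size of $M$.

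Put $n_1=n(E-\nu)$. The density bound gives $\mathbb En_1\le C\nu k$, and the determinantal formula gives $\mathbb En_1(n_1-1)\le(\mathbb En_1)^2$. Since
$$
(n_1-k)_+^{4/3}\le2k^{-2/3}n_1(n_1-1),
$$
Hölder's inequality and Lemma 2 bound the contribution of $\{M\le\nu\}$ by $C\nu^{3/2}k/\tau$. On $\{M>\nu\}$, use $M\le M^2/\nu$ and $n(E-M)\le CkR^{3/2}$, which follows from (7). This contribution is at most $Ck/(\nu\tau^2)$.

The difference of means for the highest $k$ particles is consequently at least
$$
\frac k\tau\Big(c\nu-C\nu^{3/2}-\frac{Ch}{\nu\tau}\Big).
$$
Fixing first $\nu$ and then $c_0$ sufficiently small, we obtain
$$
\mathbb EY(x^1)\ge ck/a.\tag{22}
$$

Next we bound the fluctuations. Extend $x^0$ to a stationary solution of (2) on the whole time axis. The statistic $Y(x^0)$ is Lipschitz in the noise. Its Malliavin derivative at time $r$ is the average over $\tau\in[a,b]$ of
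$$
1_{\{r\le\tau\}}\,e^{-\kappa(\tau-r)}J(r,\tau)^{\mathsf T}\big(1_{\{i\le k,\ x_i^0(\tau)>E\}}\big)_i ,
$$
where $J(r,\tau)$ propagates from $r$ to $\tau$. Since $J$ has nonnegative entries, (11) bounds the $L^4$ norm of this vector by $C\sqrt k\,\Phi(\tau-r)$, with $\Phi(u)=1_{\{u\ge0\}}(1+u/h)^{-3/2}$.

Apply the Clark–Ocone formula and the Burkholder–Davis–Gundy inequality from a starting time tending to $-\infty$. The dependence on the starting configuration vanishes exponentially. With Young's convolution inequality, we get
$$
\|Y(x^0)\|_4^2\le Ck\min\Big(\int\Phi^2,\ \frac{(\int\Phi)^2}{b-a}\Big)\le\frac{Ckh^2}{h+b-a}.
$$
Put $\Sigma=k/(a\varepsilon)$. Under (20), $\Sigma^2\asymp kh^2/(h+b-a)$ and $\varepsilon\le1$. Also $|Y(x^\alpha)-Y(x^0)|\le kM(a)$. Lemma 2 and (22) therefore give
$$
\sup_\alpha\|Y(x^\alpha)\|_4\le C\Sigma,\qquad\mathbb EY(x^1)-\mathbb EY(x^0)\ge c\varepsilon\Sigma .
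$$

Write $Y=Y_1+Y_2$, where $Y_1$ is $Y$ truncated to $[-L\Sigma,L\Sigma]$. Then $|Y_2|\le Y^2/(L\Sigma)$, so $\|Y_2(x^\alpha)\|_2\le C\Sigma/L$. Use the definition of total variation for $Y_1$, and (19) for $Y_2$:
$$
c\varepsilon\Sigma\le2L\Sigma\,\mathrm{TV}_k[a,b]+C\varepsilon\Sigma/L .
$$
A sufficiently large absolute $L$ gives $\mathrm{TV}_k[a,b]\ge c\varepsilon$ under (20).

Finally, set $C_0=1/c_0$ and let $C_0\le a\le N^{1/3}$. If $b>2a$, restrict the observation to $[a,2a]$, which reduces $\varepsilon$ by at most a factor $\sqrt2$. If $h>c_0a$, observe only the highest $\lfloor(c_0a)^3\rfloor\ge1$ walkers at time $a$. The case already proved then gives $\mathrm{TV}_k[a,b]\ge c$. This completes the proof of the Theorem. ∎

In summary, we compared an even number of vicious walkers with the GUE process for $T/2\le t\le(1-C_0N^{-1/3})T$. In this range the highest $k$ walkers become indistinguishable from their GUE counterparts exactly when $(T-t)/T\gg(k/N)^{1/3}$. The condition is the same for positions and for complete histories, although the distance for histories is of the order of the square root of that for positions. At a fixed ratio $t/T\in[\frac12,1)$ it reduces to $k=o(N)$. We have not determined the optimal constants, or whether the distance tends to one far beyond the threshold. The analogous question on the GOE side of the transition is also left for future work.

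---

[1] M. E. Fisher, J. Stat. Phys. **34**, 667 (1984).

[2] M. Katori and H. Tanemura, Phys. Rev. E **66**, 011105 (2002).

[3] A. Pandey and M. L. Mehta, Commun. Math. Phys. **87**, 449 (1983).

[4] T. Nagao, M. Katori and H. Tanemura, *Dynamical correlations among vicious random walkers*, Phys. Lett. A **307**, 29 (2003).

[5] P. J. Forrester, T. Nagao and G. Honner, Nucl. Phys. B **553**, 601 (1999).

[6] E. Dimitrov and Z. Yang, *Half-space Airy line ensembles*, preprint (2025).

[7] J. Huang and Z. Yang, *Concentration of the half-space Airy line ensembles*, arXiv:2611.31718.

[8] B. Eisley and A. Zhang, *Universality of the Mehta-Pandey ensembles*, arXiv:2612.06497.

[9] C. W. J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997).

[10] C. Campbell, *Counting fluctuations in the GOE-GUE crossover*, arXiv:2611.29135.

[11] B. Landon and H.-T. Yau, *Edge statistics of Dyson Brownian motion*, arXiv:1712.03881.

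[12] P. Bourgade, J. Eur. Math. Soc. **24**, 2823 (2022).

[13] H. Skovgaard, *Asymptotic forms of Hermite polynomials*, Technical Report 18, California Institute of Technology (1959); F. W. J. Olver, J. Res. Natl. Bur. Stand. B **63**, 131 (1959).

[14] F. Götze and A. Tikhomirov, Cent. Eur. J. Math. **3**, 666 (2005).

[15] J. Breuer and M. Duits, Adv. Math. **265**, 441 (2014); theorem numbering as in arXiv:1301.2061.

[16] P. J. Forrester and E. M. Rains, in *Random Matrix Models and Their Applications*, MSRI Publ. **40**, 171 (2001).

[17] M. Ledoux and B. Rider, Electron. J. Probab. **15**, 1319 (2010).

[18] P. Bourgade, L. Erdős, H.-T. Yau and J. Yin, Commun. Pure Appl. Math. **69**, 1815 (2016).

[19] B. Landon, P. Sosoe and H.-T. Yau, Adv. Math. **346**, 1137 (2019).

[20] L.-C. Tsai, Probab. Theory Relat. Fields **166**, 801 (2016).

[21] A. Thalmaier, Stochastics Stochastics Rep. **61**, 297 (1997).
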